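# A SHORT CONSISTENCY PROOF FOR THE CUT-POINT ESTIMATOR OF THE SPEECH SONORITY MODEL

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – Une preuve courte de consistance pour le modèle de la sonorité
*Cassandro, Collet, Duarte, Galves et Garcia estiment un point de coupure commun à deux chaînes quantifiées liées en maximisant l'écart entre leurs fonctions de répartition empiriques. Leur estimateur converge presque sûrement lorsque les chaînes sont stationnaires et ergodiques, que leurs lois marginales sont sans atome et que l'écart théorique est maximal en un seul point. Cette note déduit ce résultat du théorème ergodique et d'une inégalité entre fonctions monotones.*

MOTS CLÉS – Chaînes quantifiées liées, Consistance forte, Points de coupure, Théorème ergodique

SUMMARY – *Cassandro, Collet, Duarte, Galves and Garcia estimate a cut-point shared by two tied quantized chains by maximizing the gap between their empirical distribution functions. Their estimator converges almost surely when the chains are stationary and ergodic, their marginal laws have no atoms, and the theoretical gap has a unique maximizer. This note derives that result from the ergodic theorem and one inequality between monotone functions. The proof uses neither uniform convergence nor a covering argument.*

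KEYWORDS – Cut-points, Ergodic theorem, Strong consistency, Tied quantized chains

## 1. INTRODUCTION

Sonority is a number between 0 and 1 which measures how regular a speech signal is around a given instant (see [Galves *et al.*, 2002]). Cassandro *et al.* [2007] describe its evolution by a family of tied quantized chains, one for each language. In their model, finitely many cut-points divide the range into regions. Languages may differ in how they move among the regions, but they share the cut-points and the law of the sonority within each region.

To locate a cut-point, those authors take two languages and find where their empirical distribution functions are farthest apart. Their main theorem says that this location converges almost surely to a cut-point. It applies to stationary ergodic chains with atomless marginal laws, when the gap between the true distribution functions has a unique maximizer.

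This note gives a simpler proof of the whole theorem. The gap between two distribution functions is their maximum minus their minimum, and both of these are nondecreasing. A limit point of the estimator can therefore be identified by looking at three fixed arguments at a time: the true maximizer, and one rational on each side of the limit point. At fixed arguments the ergodic theorem is enough.

Section 2 sets up the model and states the results. Section 3 compares the argument with earlier ones and credits its ingredients. The proofs are in the appendix.

## 2. TIED QUANTIZED CHAINS AND THEIR CUT-POINTS

For each $l$ in a set $\mathcal L$, let $(S_t^l)_{t\in\mathbf Z}$ be a stationary ergodic process with values in $[0,1]$. The processes are defined on one probability space, and nothing is required of their joint law.

ASSUMPTION 1. *There are cut-points $0=c_0<c_1<\dots<c_N<c_{N+1}=1$, with $N\ge1$, and probability measures $\pi_0,\dots,\pi_N$, with $\pi_j$ carried by $I_j=[c_j,c_{j+1}[$, such that for every $l\in\mathcal L$ the law of $S_t^l$ is*

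$$\sum_{j=0}^N p^l(j)\,\pi_j\ ,\qquad\text{where}\quad p^l(j)=\mathbb P\{S_t^l\in I_j\}\ .$$

This is the assumption of Cassandro *et al.* [2007], written as a mixture: $S_t^l$ falls in one of the regions $I_j$, and its conditional law given that region is $\pi_j$.

For all real $r$ and all $T\ge1$, put

$$F^l(r)=\mathbb P\{S_t^l<r\}\ ,\qquad \widehat F_T^l(r)=\frac1T\sum_{t=1}^T\mathbf 1\{S_t^l\le r\}\ .$$

Fix two distinct elements $l,l'$ of $\mathcal L$ and a strictly increasing function $w:[0,1]\to[0,1]$. For $r\in[0,1]$, put

$$W^{l,l'}(r)=w\big(|F^l(r)-F^{l'}(r)|\big)\ ,\qquad \widehat W_T^{l,l'}(r)=w\big(|\widehat F_T^l(r)-\widehat F_T^{l'}(r)|\big)\ .$$

PROPOSITION 1. *If Assumption 1 holds, then at least one of $c_1,\dots,c_N$ maximizes $W^{l,l'}$ on $[0,1]$.*

The estimator is

$$\widehat c_T^{\,l,l'}=\inf\Big\{v\in[0,1]\ \Big|\ \widehat W_T^{l,l'}(v)=\sup_r\widehat W_T^{l,l'}(r)\Big\}\ .$$

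Since $\widehat W_T^{l,l'}$ takes finitely many values and is constant immediately to the right of each point, both the supremum and the infimum are attained. Thus $\widehat c_T^{\,l,l'}$ is itself a maximizer of $\widehat W_T^{l,l'}$.

THEOREM 1. *Suppose that Assumption 1 holds, that no $\pi_j$ has an atom, and that $W^{l,l'}$ has a unique maximizer $c^{l,l'}$ in $[0,1]$. Then $c^{l,l'}$ is one of the cut-points $c_1,\dots,c_N$, and*

$$\lim_{T\to+\infty}\widehat c_T^{\,l,l'}=c^{l,l'}\qquad\text{almost surely.}$$

This statement contains Theorem 1 of Cassandro *et al.* [2007], where uniqueness of the maximizer is a standing hypothesis, made just after their Proposition 1. They also suppose that each $\pi_j$ has full support in $I_j$, that $p^l(j)\ne p^{l'}(j)$ for all $j$, and that $w$ is continuous with $w(0)=0$. These further conditions are not needed here.

## 3. DISCUSSION

The theorem is due to Cassandro *et al.* [2007], and the proof of Proposition 1 below is their computation of $F^l$ on a region, read as a convex combination. The analogous estimator for the signed difference of two distribution functions is the empirical Youden cut-off of medical statistics. Its consistency and rate of convergence were studied by Hsieh and Turnbull [1996].

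The original proof goes through uniform convergence, and its printed form leaves two steps to the reader. The first is the passage from pointwise to uniform convergence of the empirical distribution functions. This uses uniform continuity and a finite grid for each level of accuracy. It is the argument behind the theorems of Pólya [1920] and Glivenko–Cantelli (see [Tucker, 1959] for stationary sequences). The uniform convergence is then carried through $w$. The second step is the passage from the functions to their maximizers. One shows that $W^{l,l'}$ stays a positive distance below its maximum outside each neighborhood of $c^{l,l'}$, and compares that distance with the uniform error (cf. [van der Vaart, 1998, Theorem 5.7]). The proof below neither establishes nor quotes either step. Both are replaced by inequality (2).

There is also a classical route to consistency which avoids uniform convergence, due to Wald [1949]. Chafaï and Concordet [2007] give a streamlined version, Douc *et al.* [2013, Appendix B] an ergodic one, and Bücher *et al.* [2025] one for triangular arrays. In its usual form, this method takes the supremum of the criterion over a neighborhood of each wrong parameter and shrinks the neighborhood using monotone convergence. It then extracts a finite subcover of the parameters away from the true one. Bounding the criterion only locally and only from above is Wald's idea, and it is kept here. In the present setting the bound is explicit and involves only values at two rationals, so no limit under an expectation and no subcover is needed.

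Showing that every limit point of empirical maximizers is a true maximizer is the usual scheme in the theory of epi-convergence. For its statistical use see [Hess, 1996], and for the ergodic case [Choirat *et al.*, 2003], which rests on a functional version of the ergodic theorem. Only the ordinary ergodic theorem is used here. Enclosing a moving argument of a monotone function between two fixed rationals is likewise a familiar device from the study of weak convergence.

The contribution of this note is to combine these ideas through the identity $|u-v|=\max(u,v)-\min(u,v)$. The identity treats both signs of $F^l-F^{l'}$ together and reduces the consistency argument to a single inequality.

## PROOFS

The only external result from probability theory is the ergodic theorem [Birkhoff, 1931], in the following form. *If $(Y_t)$ is a real stationary ergodic process and $B$ is a fixed Borel set, then $T^{-1}\sum_{t=1}^T\mathbf 1\{Y_t\in B\}\to\mathbb P\{Y_1\in B\}$ almost surely.*

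Composition with a strictly increasing function does not change the set of maximizers. We may therefore take $w(x)=x$ in both proofs.

*Proof of Proposition 1.* Let $r\in[c_j,c_{j+1}]$ and $\theta=\pi_j([c_j,r[)\in[0,1]$. By Assumption 1,

$$F^l(r)=F^l(c_j)+\theta\,p^l(j)=(1-\theta)F^l(c_j)+\theta F^l(c_{j+1})\ ,$$

and the same identity holds for $l'$ with the same $\theta$. Subtracting and taking absolute values gives

$$W^{l,l'}(r)\le(1-\theta)\,W^{l,l'}(c_j)+\theta\,W^{l,l'}(c_{j+1})\le\max_{1\le k\le N}W^{l,l'}(c_k)\ ,$$

where the last step uses $W^{l,l'}(0)=W^{l,l'}(1)=0$. ■

*Proof of Theorem 1.* Write $c=c^{l,l'}$ and $\widehat c_T=\widehat c_T^{\,l,l'}$. By Proposition 1 and uniqueness, $c$ is one of $c_1,\dots,c_N$. On the real line define

$$U=\max(F^l,F^{l'}),\quad V=\min(F^l,F^{l'}),\quad U_T=\max(\widehat F_T^l,\widehat F_T^{l'}),\quad V_T=\min(\widehat F_T^l,\widehat F_T^{l'}).$$

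These four functions are nondecreasing, and on $[0,1]$ we have $W^{l,l'}=U-V$ and $\widehat W_T^{l,l'}=U_T-V_T$.

As there are no atoms, $U$ and $V$ are continuous, and $<$ may be replaced by $\le$ in the definitions of $F^l$ and $F^{l'}$. The ergodic theorem, applied to each chain at countably many points, shows that almost surely

$$U_T(r)\to U(r)\quad\text{and}\quad V_T(r)\to V(r)\qquad\text{for all } r\in\mathbf Q\cup\{c\}\ .\tag{1}$$

Fix an outcome for which (1) holds. Let $x\in[0,1]$ be a limit point of $(\widehat c_T)$, and take any rationals $a<x<b$, not necessarily in $[0,1]$. For infinitely many $T$ we have $a<\widehat c_T<b$, and then

$$U_T(c)-V_T(c)\ \le\ U_T(\widehat c_T)-V_T(\widehat c_T)\ \le\ U_T(b)-V_T(a)\ ,\tag{2}$$

by maximality of $\widehat c_T$ on the left and monotonicity on the right. Along these $T$, (1) gives

$$U(c)-V(c)\le U(b)-V(a)\ .$$

Letting $a\uparrow x$ and $b\downarrow x$ yields $W^{l,l'}(c)\le W^{l,l'}(x)$, so $x=c$ by uniqueness. The bounded sequence $(\widehat c_T)$ has $c$ as its only limit point, and hence converges to $c$. ■
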